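\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title{The exact gain of greedy selection in block sampling Kaczmarz-Motzkin methods for Gaussian linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The block sampling Kaczmarz-Motzkin method draws $\eta$ groups of $\beta$ rows, keeps the most violated equation of each group, and projects onto the equations kept. The known bounds do not say how much this gains over projecting onto $\eta$ random rows. In this paper, we determine the gain for large blocks and tall systems with Gaussian rows of general covariance. We prove that greedy selection speeds up every slow component of the error by one and the same factor, which is the root of an explicit scalar equation. The gains from greedy selection and from blocking do not multiply in general. For independent columns, the iteration count falls by a factor of about $2\log\beta$. For columns with any fixed common positive correlation, it falls by a factor tending to $2$ for every $\beta\geq3$, so larger samples are useless. For covariance eigenvalues $i^{-2}$, the factor saturates at $\sqrt3$. The proof rests on a Lyapunov function for the spectral distribution of the residual.
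\end{abstract}

\section{Introduction}
Let
\begin{equation}\label{sys}
Ax=b
\end{equation}
be a consistent linear system with $A\in R^{m\times n}$, $m\gg n$, and solution $x_\star$. The Kaczmarz method \cite{Kac} solves (\ref{sys}) by projecting onto one equation at a time. The equation may be drawn at random \cite{SV}, or it may be the most violated one \cite{MS}. The sampling Kaczmarz-Motzkin (SKM) method \cite{DHN} takes the most violated of $\beta$ random equations. For Gaussian rows, the largest of $\beta$ squared residuals is about $2\log\beta$ times a typical one. This is the source of the logarithmic speed-ups studied in \cite{HN,RN,HM}.

A second source of speed is to project onto $\eta$ equations at once \cite{NT}. For random blocks this effect is understood precisely. If the rows are Gaussian with covariance $\Sigma$, the mean projector onto $\eta$ rows is close to
\begin{equation}\label{B}
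B=\Sigma(\Sigma+\lambda I)^{-1},\qquad\text{where $\lambda>0$ is defined by }\tr B=\eta;
\end{equation}
see \cite{DLLM,DR}. Thus the largest eigenvalues of $\Sigma$ drop out of the convergence rate, a fact on which fast solvers have been built \cite{DNRY}.

Zhang and Li \cite{ZL} combined the two ideas in their block sampling Kaczmarz-Motzkin methods. The second of these, BSKM2, projects onto the most violated equations of $\eta$ random groups. Their convergence factors, like that of the greedy block method in \cite{NZ}, involve the selected block. Their comparison with the SKM method, like the comparisons of adaptive rules in \cite{GMMN}, is made one iteration at a time. The basic question is left open: how much faster is a greedy block than a random one, and do the two gains multiply? The precise results for random blocks do not apply, because a greedy block depends on the iterate and the iteration is nonlinear.

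In this paper, we answer the question for Gaussian rows. Let $\mu_1\geq\cdots\geq\mu_n$ be the eigenvalues of $B$, and let $\nu$ be the expected maximum of the squares of $\beta$ independent standard normal variables. We prove that, for large $\eta$, the BSKM2 method damps every slow eigencomponent of the error $h$ times as fast as random blocks do, where
\begin{equation}\label{gain}
\frac1\eta\sum_{i=1}^n\frac{\mu_i^2}{2-h\mu_i}=\frac{\nu-h}{\nu-1+(h-1)^2},\qquad 1<h<\min\Big\{\nu,\frac2{\mu_1}\Big\}.
\end{equation}
So the gain is of order $\log\beta$ only while $\mu_1\log\beta$ is bounded. As soon as the block removes one large eigenvalue, that is, $\mu_1\approx1$, greedy selection can at most double the rate. To our knowledge, this is the first asymptotically exact rate for a greedy block Kaczmarz method with a general covariance.

The proof has two parts. We first describe one iteration by an isotropic law for the block projector. Laws of this type are well known in random matrix theory \cite{KY,CM}, and we prove the version we need. We then show that the effective step size settles at $h$ from any starting point. The main tool is a Lyapunov function. It extends the monotone quantity of Akaike \cite{Aka} and Forsythe \cite{For} for steepest descent, and its form is suggested by multiplicative algorithms for optimal designs \cite{PWZ,Yu}. The cap $h\mu_1<2$ resembles the edge of stability observed for gradient descent \cite{Coh}. Our results need Gaussian rows, the spectral condition (\ref{ass}) below, and a system so tall that no row is drawn twice. They do not cover the first method of \cite{ZL}, whose block size is random.

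Section \ref{sec2} gives the notation and preliminaries. One iteration is analyzed in Section \ref{sec3}, and the convergence theorem is proved in Section \ref{sec4}. Section \ref{sec5} derives iteration counts for several covariances.

\section{Notation and preliminaries}\label{sec2}
We write $A_{(i)}$ for the $i$-th row of $A$, ${\rm R}(A)$ for its column space, and $\|\cdot\|$ for the Euclidean and spectral norms. We put $\|v\|_B^2=v^TBv$ and $e_k=x_k-x_\star$. The method of \cite{ZL} is recalled in Algorithm \ref{alg}. With all $\beta_j=1$, it is the randomized block Kaczmarz method.

\begin{algorithm}[ht]
\caption{The BSKM2 method}\label{alg}
\begin{algorithmic}
\STATE{Input: $A$, $b$, block size $\eta$, sample sizes $\beta_1,\ldots,\beta_\eta$, starting point $x_0$.}
\STATE{For $k=0,1,2,\ldots$}
\STATE{1. Draw disjoint sets $\mathcal S_1,\ldots,\mathcal S_\eta$ of row indices, with $|\mathcal S_j|=\beta_j$, uniformly at random.}
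\STATE{2. From each $\mathcal S_j$ take the index $i$ with the largest $|b_{(i)}-A_{(i)}x_k|$. Call the set of these indices $\mathcal J_k$.}
\STATE{3. Set $x_{k+1}=x_k+A_{\mathcal J_k}^\dagger(b_{\mathcal J_k}-A_{\mathcal J_k}x_k)$.}
\end{algorithmic}
\end{algorithm}

Throughout, $x_0$ and $x_\star$ are fixed, and all rows drawn are independent $N(0,\Sigma)$ vectors; Remark \ref{finite} treats a finite matrix. The eigenvalues of $\Sigma$ are $\lambda_1\geq\cdots\geq\lambda_n>0$, and $\eta<n$. We take $\Sigma$ diagonal, and $P_\I$ denotes the projector onto the coordinates in $\I$. The method is invariant under scaling of $\Sigma$, so in the proofs we take $\lambda=1$ in (\ref{B}). Then $I-B=(I+\Sigma)^{-1}$. We assume that, for some $\delta>0$,
\begin{equation}\label{ass}
s:=\eta^{-1}\tr B^2\leq1-\delta,\qquad\text{and we put }\kappa=(1-s)^{-1}.
\end{equation}
One always has $s<1$. Condition (\ref{ass}) rules out a steep drop of the spectrum near the index $\eta$, but it does not bound $n$ or the condition number.

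With independent standard normal variables $g_{ji}$, let
\[
\nu=\frac1\eta\sum_{j=1}^\eta\E\max_{i\leq\beta_j}g_{ji}^2 .
\]
For $\beta_j=\beta$, we have $\nu=1$, $1+2/\pi$, $1+2\sqrt3/\pi$ when $\beta=1,2,3$, and $\nu\sim2\log\beta$ as $\beta\to\infty$.

If $\nu=1$, set $h=1$. Otherwise, denote the left and right sides of the equation in (\ref{gain}) by $U(h)$ and $W(h)$. The function $U$ increases on $[1,2/\mu_1)$ from $U(1)\leq s<1$ to infinity. The function $W$ decreases on $[1,\nu]$ from $1$ to $0$, with $W'\leq-\nu^{-2}$. So (\ref{gain}) has exactly one solution $h$.

We use the following facts.
\begin{lemma}\label{gauss}
Let $g$ be a standard Gaussian vector, and let $f$ and $r$ be a scalar function and a vector field in the Gaussian Sobolev space.
\begin{enumerate}
\item[(a)] {\rm(\cite{Pis})} $\|f-\E f\|_{L^d}\leq C\sqrt d\,\big\|\|\nabla f\|\big\|_{L^d}$ for $d\geq2$, with an absolute constant $C$.
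\item[(b)] {\rm(\cite{BZ})} The variable $g^Tr-\tr\nabla r$ has mean zero and variance $\E\|r\|^2+\E\tr((\nabla r)^2)$.
\item[(c)] {\rm(\cite{HMT})} Let $G$ be a $d\times d'$ standard Gaussian matrix. Then $\E\|GD\|\leq\sqrt d\|D\|+\|D\|_F$ for every fixed $D$. If $d'\geq d+4$ and $t\geq1$, then $\|G^\dagger\|\geq t\,{\rm e}\sqrt{d'}/(d'-d+1)$ with probability at most $t^{-(d'-d+1)}$.
\end{enumerate}
\end{lemma}

From now on, $C$ denotes constants that depend only on $\delta$, and we assume $\eta\geq C\nu^C$. For a number $Y$, the notation $Y=O(t)$ means $|Y|\leq C\nu^Ct$. For a random variable, it means this bound on $\|Y\|_{L^d}$ for each fixed $d$, conditionally on the current iterate. Such bounds can be multiplied, by H\"older's inequality, and only finitely many values of $d$ are used. A bound holds \emph{on an event} if it holds after multiplication by the indicator of the event.

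\section{One iteration of the block sampling Kaczmarz-Motzkin method}\label{sec3}
We begin with a random block.

\begin{lemma}\label{rmt}
Let $G$ be an $\eta\times n$ standard Gaussian matrix, let $S=(G\Sigma G^T)^{-1}$, and define the symmetric matrix $X$ by
\[
G^TSG=(I-B)+(I-B)X(I-B).
\]
\begin{enumerate}
\item[(a)] If a random matrix $G'$ agrees with $G$ on a fixed hyperplane, then $\|(G'\Sigma G'^T)^{-1}\|=O(\eta^{-1})$.
\item[(b)] For every $u$, we have $u-BXu\in\ker G$ and $u+(I-B)Xu\in{\rm R}(G^T)$.
\item[(c)] For fixed unit vectors $u,v$ and a fixed set $\I$,
\begin{gather*}
\|\E Xu\|=O(\eta^{-1}),\qquad v^TXu=O(\eta^{-1/2}),\qquad{\rm Var}\,(Xu)_1\geq\frac\kappa{2\eta},\\
\|P_\I BXu\|^2=\frac\kappa\eta\sum_{i\in\I}\mu_i^2+O(\eta^{-1/2}).
\end{gather*}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D=\Sigma(\Sigma+I/2)^{-1}$. Then $\Sigma\succeq D/2$, $D\preceq I$, and
\[
\tr D\geq\eta+\tfrac12\textstyle\sum_i\mu_i(1-\mu_i)\geq(1+\delta/2)\eta .
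\]
So $D$ dominates a convex combination of coordinate projectors $P$ of rank $\lfloor\tr D\rfloor$. Each $G'PG'^T$ dominates a Wishart matrix with $\lfloor\tr D\rfloor-1$ degrees of freedom. Since $M\mapsto\|M^{-1}\|$ is convex on positive definite matrices, Lemma \ref{gauss}(c) gives (a).

Next, let $H=\{i:\mu_i>1-\delta/4\}$. By (\ref{ass}), $\sum_{i\notin H}\mu_i\geq3\delta\eta/4$, and hence $|H|\leq(1-\delta/2)\eta$. For $i\notin H$ we have $\lambda_i\leq4\mu_i/\delta$. By Lemma \ref{gauss}(a) and (c), the two column submatrices of $G$ satisfy $\|G_H^\dagger\|=O(\eta^{-1/2})$ and $\|G_{H^c}\Sigma_{H^c}^{1/2}\|=O(\eta^{1/2})$. Writing $z_H=G_H^\dagger(Gz-G_{H^c}z_{H^c})$, we get, for all $z$ simultaneously,
\begin{equation}\label{rip}
\|z\|\leq O(1)\big(\eta^{-1/2}\|Gz\|+\|\Sigma^{-1/2}z\|\big).
\end{equation}
Put $Z=\Sigma G^TS$ and $N=(I-ZG)\Sigma$. Then $GZ=I$, $Z^T\Sigma^{-1}Z=S$, $GN=0$ and $N\Sigma^{-1}N=N=N^T$. So (a) and (\ref{rip}) yield
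\[
\|S\|=O(\eta^{-1}),\qquad\|Z\|=O(\eta^{-1/2}),\qquad\|N\|=O(1).
\]
Define
\[
r(u)=SG(I+\Sigma)u=SGu+Z^Tu,\qquad f(u)=(I-ZG)(I+\Sigma)u=u-ZGu+Nu .
\]
By the definition of $X$, we have $G^Tr(u)=u+(I-B)Xu$ and $f(u)=u-BXu$. This proves (b). For a fixed unit vector $u$, the vectors $r=r(u)$ and $f=f(u)$ satisfy $\|r\|=O(\eta^{-1/2})$ and $\|f\|=O(1)$. In particular, $\|BXu\|=O(1)$. Differentiation in $G$ gives
\begin{equation}\label{diff}
\begin{gathered}
d(v^TXu)=r(v)^TdG\,f(u)+r(u)^TdG\,f(v),\\
dr=S\,dG\,f-Z^TdG^Tr,\qquad d\tr S=-2\tr(S\,dG\,Z).
\end{gathered}
\end{equation}
These functions are smooth outside an algebraic set of codimension at least two, and the bounds above make them and their derivatives integrable to the required powers. So Lemma \ref{gauss} applies. Its part (a) gives $\tr S=\psi+O(\eta^{-1})$, where $\psi=\E\tr S>0$.

The Jacobian of $r$ in the $i$-th column $g_i$ of $G$ is $D_i=f_iS-Z_{(i)}^Tr^T$. Since $Xu=G^Tr-f$,
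\begin{equation}\label{stein}
Xu=\chi+(\tr S-1)f-Zr,\qquad\chi_i=g_i^Tr-\tr D_i .
\end{equation}
Take expectations with $u$ the $i$-th coordinate vector. This gives
\[
(1+(\psi-1)\mu_i)\E X_{ii}=\psi-1+O(\eta^{-1}),
\]
and the factor in parentheses is positive. On the other hand, $\tr(\Sigma G^TSG)=\eta=\tr B$ gives $\sum_i\mu_i(1-\mu_i)X_{ii}=0$. The numbers $\E X_{ii}$ therefore cannot all have the same strict sign, and so $\psi=1+O(\eta^{-1})$. Now (\ref{stein}) shows that $\|Xu-\chi\|=O(\eta^{-1})$. This proves the first claim of (c). The second follows from (\ref{diff}) and Lemma \ref{gauss}(a).

We have $\sum_i\|D_i\|_F^2\leq2\|f\|^2\|S\|_F^2+2\|Z\|_F^2\|r\|^2=O(\eta^{-1})$. By Lemma \ref{gauss}(b), for any weights $0\leq d_i\leq\mu_i$,
\begin{equation}\label{second}
\E\sum_id_i(Xu)_i^2=\E\|r\|^2\sum_id_i+O(\eta^{-1}).
\end{equation}
The two vectors in (b) are orthogonal, that is, $\sum_i\mu_i(1-\mu_i)(Xu)_i^2=1+u^T(I-2B)Xu$. Together with (\ref{second}), this gives $\E\|r\|^2=\kappa/\eta+O(\eta^{-2})$. The skew-symmetric part of $D_1$ has Frobenius norm $O(\eta^{-1})$, so $\E\tr(D_1^2)\geq-O(\eta^{-2})$. The variance bound follows.

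Finally, (\ref{second}) gives the mean of $\|P_\I BXu\|^2$. Its differential is $2(Bv)^TdX\,u$ with $v=P_\I BXu$. Since $r(Bv)=Z^Tv$ and $f(Bv)=Nv$, its gradient has norm $O(\eta^{-1/2})$. Lemma \ref{gauss}(a) completes the proof.
\end{proof}

To a nonzero error $e$ we attach the quantities
\begin{equation}\label{state}
\begin{gathered}
R=e^T\Sigma e,\qquad w=R^{-1/2}\Sigma^{1/2}e,\qquad q=\sum_i\mu_iw_i^2,\qquad p=1-q,\qquad\theta=q+\frac p\nu,\\
V=\sum_i(\mu_i-q)^2w_i^2+\frac{p^2}\nu,\qquad F^2=\sum_i(\theta-\mu_i)^2w_i^2+(\kappa-1)V .
\end{gathered}
\end{equation}
Here $R$ is the mean squared residual of a row, $\|w\|=1$, and $\|e\|_B^2=Rp$. With $\omega=\nu^{-1}(1-\nu^{-1})$, direct calculation gives
\begin{equation}\label{ident}
V=\sum_i(\theta-\mu_i)^2w_i^2+\omega p^2,\qquad F^2+\omega p^2=\kappa V,
\end{equation}
and also
\[
\nu^{-1}\leq\theta\leq1,\qquad V/\nu\leq F^2\leq\kappa V,\qquad p^2\leq\|(I-B)w\|^2\leq\nu V,\qquad V\leq p .
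\]

Now we can describe a greedy block.

\begin{theorem}\label{step}
Let the current error $e$ be scaled so that $R=1$. Let $\Pi$ be the orthogonal projector onto the selected rows, and let $z=\Sigma^{1/2}(I-\Pi)e$. For every fixed $v$,
\begin{equation}\label{linear}
\|\Pi v\|=O(\|v\|_B),\qquad v^T(\Pi e-\theta^{-1}Be)=O(\eta^{-1/2})\|v\|_B\|e\|_B .
\end{equation}
Moreover, on an event $\mathcal G$ of probability $1-O(\eta^{-2})$, we have for every fixed set $\I$
\begin{align}
\theta^2\|P_\I z\|^2&=\sum_{i\in\I}\Big((\theta-\mu_i)^2w_i^2+\frac{\kappa V\mu_i^2}\eta\Big)+O(\eta^{-1/2}V),\label{quad}\\
\theta z_1&=(\theta-\mu_1)w_1+\mu_1\sqrt{\kappa V/\eta}\;\zeta+O(\eta^{-1/2}|w_1|+\eta^{-1}),\label{top}
\end{align}
where the random variable $\zeta$ satisfies $\zeta=O(1)$, $\E\zeta=0$ and $\E\zeta^2\geq1/2$.
\end{theorem}

\begin{proof}
The selection depends only on the residuals. So the selected block is $(tw^T+\Xi)\Sigma^{1/2}$, where $t\in R^\eta$ holds the selected residuals, and $\Xi$ is standard Gaussian on $w^\perp$ and independent of $t$. Let $g$ be a further independent standard Gaussian vector in $R^\eta$. Choose an orthogonal matrix $Q$, depending on $t$ and $g$, with $Qt=\gamma g$, where $\gamma=\|t\|/\|g\|$. Then $G=gw^T+Q\Xi$ is standard Gaussian, and the block has the same row space as $G'\Sigma^{1/2}$, where
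\[
G'=G\big(I+(\gamma-1)ww^T\big).
\]
The norm $\|t\|$ is a $1$-Lipschitz function of the residuals of all rows drawn, and $\E\|t\|^2=\eta\nu$. Hence $\gamma=\sqrt\nu+O(\eta^{-1/2})$.

Split $v=v'+v''$ according to whether $\lambda_i>1$ or $\lambda_i\leq1$. Both $\|v'\|^2$ and $\|\Sigma^{1/2}v''\|^2$ are at most $2\|v\|_B^2$. By Lemma \ref{rmt}(a),
\[
\|\Pi v\|\leq\|v'\|+O(\eta^{-1/2})\|G'\Sigma^{1/2}v''\|=O(\|v\|_B).
\]

The vector $z$ is characterized by $G'z=0$ and $\Sigma^{-1}(w-z)\in{\rm R}(G'^T)$. We look for it in the form
\[
z=w-(1+c_1+c_2)Bw-BXu,\qquad u=(1+c_1)(I-B)w-c_2Bw .
\]
Then $z+c_1w=u-BXu$ and $\Sigma^{-1}(w-z)=u+(I-B)Xu+c_2w$. By Lemma \ref{rmt}(b), both conditions hold if
\begin{equation}\label{two}
\gamma c_1=(\gamma-1)w^T(u-BXu),\qquad c_2=(\gamma-1)w^T(u+(I-B)Xu).
\end{equation}
This is a linear system for $(c_1,c_2)$. For $X=0$ and $\gamma=\sqrt\nu$, its determinant is $\nu\theta\geq1$, and its solution is
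\[
\bar c_1=\frac{(\sqrt\nu-1)p}{\nu\theta},\qquad\bar c_2=\sqrt\nu\,\bar c_1 .
\]
Thus $1+\bar c_1+\bar c_2=\theta^{-1}$. The corresponding vector is $\bar u=\theta^{-1}((q+p/\sqrt\nu)I-B)w$, and $\theta^2\|\bar u\|^2=V$.

By Lemma \ref{rmt}(c), the actual $X$ and $\gamma$ perturb the matrix of (\ref{two}) by $O(\eta^{-1/2})$ and its right side by $O(\sqrt{V/\eta})$. Let $\mathcal G$ be the event that the first perturbation is at most half the smallest singular value of the unperturbed matrix. By Markov's inequality, it has probability $1-O(\eta^{-2})$. Since $\bar c_i=O(\sqrt V)$, we have $\Delta_i:=c_i-\bar c_i=O(\sqrt{V/\eta})$ on $\mathcal G$, and
\begin{equation}\label{expand}
z=(I-\theta^{-1}B)w-BX\bar u-(\Delta_1+\Delta_2)Bw-\Delta_1BX(I-B)w+\Delta_2BXBw .
\end{equation}
The first two terms have norm $O(\sqrt V)$, and the others have norm $O(\sqrt{V/\eta})$. Applying Lemma \ref{rmt}(c) gives (\ref{quad}). It also gives (\ref{top}), where $\zeta$ is the variable $-\theta\sqrt{\eta/(\kappa V)}\,(X\bar u)_1$ minus its mean.

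Now multiply (\ref{expand}) by $v^T\Sigma^{-1/2}$. Since $\|B\Sigma^{-1/2}v\|\leq\|v\|_B$ and $\sqrt V\leq\|e\|_B$, we obtain the second part of (\ref{linear}) on $\mathcal G$. Outside $\mathcal G$, use $|v^T\Pi e|\leq\|\Pi v\|\|\Pi e\|$ and H\"older's inequality. Indeed, Markov's inequality shows that the indicator of the complement of $\mathcal G$ is $O(\eta^{-1/2})$ in each $L^d$.
\end{proof}

\begin{remark}
We add the index $k$ to the quantities (\ref{state}) of $e_k$, and call
\[
h_k=\frac1{\theta_k}=\frac\nu{1+(\nu-1)q_k}\in[1,\nu]
\]
the effective step size. By (\ref{linear}), iteration $k$ lowers the squared error by $(h_k+O(\eta^{-1/2}))\|e_k\|_B^2$ in conditional expectation. Hence
\begin{equation}\label{energy}
\sum_{k\geq0}\E\|e_k\|_B^2\leq2\|e_0\|^2 .
\end{equation}
\end{remark}

\begin{remark}
If the error lies along an eigenvector with small $\mu_i$, then $h_k\approx\nu$. So one iteration suggests that the two gains multiply. However, (\ref{top}) shows that the first coordinate is multiplied by $1-h_k\mu_1$. If $h_k\mu_1>2$, this coordinate grows, which raises $q_k$ and lowers $h_k$. The rate is decided by where this feedback settles.
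\end{remark}

\section{The convergence of the block sampling Kaczmarz-Motzkin method}\label{sec4}
We first study (\ref{quad}) without its error term. Fix finitely many points $y_j\in[0,1)$ and weights $a_j\geq0$ with $\sum_ja_j=\kappa-1$. For a probability vector $\pi$, define $q,p,\theta,V,F$ by (\ref{state}), with $(y_j,\pi_j)$ in place of $(\mu_i,w_i^2)$. Put
\[
\Phi(\pi)_j=\frac{(\theta-y_j)^2\pi_j+Va_j}{F^2},\qquad
\Psi(\pi)=V\exp\Big(\sum_{a_j>0}a_j\log^+\frac{\kappa\pi_j}{a_j}\Big).
\]
The map $\Phi$ takes values in the set $\mathcal K$ of probability vectors with $\kappa\pi_j\geq a_j$ for all $j$. The function $\Psi$ is $O(1)$-Lipschitz in the $\ell_1$ norm, and $V\leq\Psi\leq{\rm e}^\kappa V$.

\begin{lemma}\label{lyap}
For every $\pi\in\mathcal K$,
\[
\Psi(\Phi(\pi))-\Psi(\pi)\geq(C\nu^C)^{-1}V^2\|\Phi(\pi)-\pi\|_1^2 .
\]
\end{lemma}

\begin{proof}
Primes refer to $\pi'=\Phi(\pi)$. Put $d_j=\theta-y_j$, $d_j'=\theta'-y_j$, $t=V/V'$ and $u_j=\pi_j/\pi_j'$. If $\pi'_j=0$, then $\pi_jd_j=a_j=0$, and we omit this index. We have $\sum_j\pi_jd_j=p/\nu$ and $\theta'-\theta=(1-\nu^{-1})(p-p')$. So (\ref{ident}) gives
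\[
\sum_j\pi_jd_jd_j'+\omega pp'=V .
\]
Therefore, with $Y=\sum_j\pi_j'u_j^2d_j^2+\omega p^2$,
\[
D:=\sum_j\pi_j'(td_j'-u_jd_j)^2+\omega(tp'-p)^2=t^2V'-2tV+Y=Y-tV .
\]
By the definition of $\Phi$ and (\ref{ident}),
\begin{equation}\label{budget}
Y+V\sum_ja_ju_j=F^2\sum_j\pi_j'u_j+\omega p^2\leq\kappa V .
\end{equation}
This says that $(t-1)+D/V+\sum_ja_j(u_j-1)\leq0$. Since $\pi,\pi'\in\mathcal K$,
\[
L:=\log\frac{\Psi(\pi')}{\Psi(\pi)}=-\log t-\sum_ja_j\log u_j .
\]
Using $x-1-\log x\geq(\sqrt x-1)^2$, we obtain
\begin{equation}\label{diss}
L\geq(\sqrt t-1)^2+\frac DV+\sum_ja_j(\sqrt{u_j}-1)^2\geq0 .
\end{equation}

Now $\Psi(\pi')-\Psi(\pi)\geq VL$, so we may assume $L\leq1$. By (\ref{diss}), (\ref{budget}) and the Cauchy-Schwarz inequality, each of $|t-1|$, $|\theta'-\theta|$ and $\sum_ja_j|u_j-1|$ is $O(\sqrt L)$. The bound on $D$ then gives $\sum_j\pi_j'd_j^2(u_j-1)^2=O(L)$. Hence
\[
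F^2\sum_j\pi_j'|u_j-1|=\sum_j\pi_j'u_jd_j^2|u_j-1|+V\sum_ja_j|u_j-1|=O(\sqrt{YL}+V\sqrt L)=O(\sqrt{VL}).
\]
Since $F^2\geq V/\nu$, we get $\|\pi'-\pi\|_1\leq2\sum_j\pi_j'|u_j-1|=O(\sqrt{L/V})$, and the lemma follows.
\end{proof}

For a horizon $T$, put
\begin{equation}\label{tau}
\tau=\Big(\frac1\eta+\frac{\log^2\eta}T\Big)^{1/1000},\qquad\ell=\lceil\tau^{-10}\log\eta\rceil .
\end{equation}
In the rest of this section we assume $C\nu^C\tau\leq1$ with $C$ sufficiently large. Thus $\tau^{1/2}$ absorbs every implied constant. The next lemma shows that the first coordinate cannot remain unstable for long.

\begin{lemma}\label{escape}
Call the time $k$ unstable if $F_k\geq\theta_k/2$ and $\mu_1-\theta_k\geq(1+\tau^3)F_k$. For every $k$, the probability that $k,\ldots,k+\ell-1$ are all unstable is at most $2\tau^2$.
\end{lemma}

\begin{proof}
Let $\xi$ and $\xi'$ be the values of $\sqrt\eta\,w_1$ at an unstable time and at the next time. Put
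\[
\rho=\frac{\mu_1-\theta}F\in[1+\tau^3,2\nu],\qquad\sigma=\frac{\mu_1\sqrt{\kappa V}}F\in[\nu^{-1},\sqrt{\kappa\nu}],\qquad x=-\rho\xi+\sigma\zeta .
\]
Use (\ref{top}), and (\ref{quad}) with $\I=\{1,\ldots,n\}$. Outside an event of probability $O(\eta^{-1/2})$, the event $\mathcal G$ holds, and $\zeta$ and the random factors in the two error terms are at most $\eta^{1/8}$ in absolute value. Since $|\xi|\leq|x|+\sigma|\zeta|$, we then have $|\xi'-x|\leq O(\eta^{-1/4})(1+|x|)$.

Let $\varphi(x)=\log(1+\tau^6x^2)$. As $\varphi\geq0$ and $\varphi(x)=O(\log\eta)$, it follows that
\[
\E\varphi(\xi')\geq\E\varphi(x)-O(\eta^{-1/4}\log\eta).
\]
We have $|\varphi''|\leq2\tau^6$ and $|\varphi'''|\leq3\tau^9$. By Taylor's formula,
\[
\E\varphi(x)\geq\varphi(\rho\xi)+\tfrac12\varphi''(\rho\xi)\sigma^2\E\zeta^2-O(\tau^9).
\]
If $\tau^3|\rho\xi|\leq1/2$, then $\varphi''(\rho\xi)\geq0.96\tau^6$ and $\varphi(\rho\xi)\geq\varphi(\xi)$. Otherwise,
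\[
\varphi(\rho\xi)-\varphi(\xi)\geq\log\Big(1+\frac{2\tau^3}{1+4\rho^2}\Big)\geq\frac{\tau^3}{17\nu^2}.
\]
In both cases, $\E\varphi(\xi')\geq\varphi(\xi)+\tau^8$. But $0\leq\varphi(\xi)\leq2\log\eta$ at all times. By optional stopping, the expected number of consecutive unstable times starting at $k$ is at most $2\tau^{-8}\log\eta$. Markov's inequality completes the proof.
\end{proof}

We can now identify the effective step size.

\begin{lemma}\label{settle}
For every $x_0$,
\[
\sum_{k<T}\E\big(|h_k-h|\,\|e_k\|_B\big)=O(\tau\sqrt T)\|e_0\| .
\]
\end{lemma}

\begin{proof}
We may assume $\nu>1$ and $e_0\neq0$. Then $e_k\neq0$ for all $k$, almost surely.

\emph{Step 1: the distribution of the residual moves slowly.} Let $J=\lceil\eta^{1/6}\rceil$. For $0\leq j<J$, put
\[
y_j=\frac jJ,\qquad\I_j=\{i:y_j\leq\mu_i<y_j+1/J\},\qquad\pi_{k,j}=\sum_{i\in\I_j}w_{k,i}^2,\qquad a_j=\frac\kappa\eta\sum_{i\in\I_j}\mu_i^2 .
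\]
The values of $q,p,\theta,V,F^2$ for $\pi_k$ differ from those for $e_k$ by $O(1/J)$.

Call iteration $k$ \emph{regular} if $\mathcal G$ holds and the absolute errors in (\ref{quad}) for the sets $\I_j$ have sum at most $V_k/J$. This fails with probability $O(J^2\eta^{-1/2})=O(1/J)$. After a regular iteration, $\pi_{k+1}$ is within $O(1/J)$ of $\mathcal K$, and
\begin{gather}
R_{k+1}/R_k=(1+O(1/J))F_k^2/\theta_k^2,\label{growth}\\
\sum_j\big|F_k^2\pi_{k+1,j}-(\theta_k-y_j)^2\pi_{k,j}-V_ka_j\big|=O(1/J).\label{regular}
\end{gather}
Write $\Psi_k=\Psi(\pi_k)$. If iterations $k-1$ and $k$ are regular, then
\begin{equation}\label{mono}
\Psi_{k+1}-\Psi_k\geq(C\nu^C)^{-1}V_k^2\|\pi_{k+1}-\pi_k\|_1^2-O(J^{-1/2}).
\end{equation}
Indeed, for $V_k<J^{-1/2}$ this is trivial, because $\Psi_k=O(J^{-1/2})$. Otherwise, take $\bar\pi\in\mathcal K$ within $O(1/J)$ of $\pi_k$. By (\ref{regular}), $\|\pi_{k+1}-\Phi(\bar\pi)\|_1=O(J^{-1/2})$, and Lemma \ref{lyap} applies. Since $\Psi$ is bounded, (\ref{mono}) implies
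\[
\E\sum_{k<2T}|\Psi_{k+1}-\Psi_k|=O(1+TJ^{-1/2}).
\]

Call the time $k>\ell$ \emph{calm} if iterations $k-\ell-1,\ldots,k+\ell$ are regular, the times $k,\ldots,k+\ell-1$ are not all unstable, and
\[
\sum_{|i-k|\leq\ell}|\Psi_{i+1}-\Psi_i|\leq\tau^{30}/\ell .
\]
By (\ref{tau}), both $\ell^2/T$ and $\ell^2J^{-1/2}$ are $O(\tau^{32})$. By Markov's inequality and Lemma \ref{escape}, the expected number of times $k<T$ that are not calm is $O(\tau^2T)$.

We claim that every calm $k$ satisfies
\begin{equation}\label{claim}
|h_k-h|\leq\tau\quad\text{or}\quad\|e_k\|_B\leq\tau\big(\|e_{k-1}\|_B+\|e_{k-\ell}\|_B+\|e_{k+\ell}\|_B\big).
\end{equation}
Since $|h_k-h|\leq\nu$, the lemma follows from (\ref{claim}), (\ref{energy}) and the Cauchy-Schwarz inequality. So fix a calm $k$ for which the second alternative fails.

\emph{Step 2: the state is almost stationary.} Iteration $k-1$ is regular, so $R_k=O(R_{k-1}V_{k-1})=O(\|e_{k-1}\|_B^2)$. Hence
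\[
\|e_k\|_B^2=R_kp_k=O(\sqrt{V_k})\|e_{k-1}\|_B^2 .
\]
As the second alternative fails, $V_k\geq\tau^5$. Since $\Psi$ is almost constant on the window $|i-k|\leq\ell$, we have $1/V_i=O(\tau^{-5})$ there. Summing (\ref{mono}) over the window gives $\sum_i\|\pi_{i+1}-\pi_i\|_1^2=O(\tau^{20}/\ell)$. Therefore
\[
\|\pi_i-\pi_k\|_1=O(\tau^{10}),\qquad|i-k|\leq\ell .
\]
So $\theta_i$, $F_i^2$ and $p_i$ vary by $O(\tau^{10})$ on the window. In particular, $1/2\leq p_i/p_k\leq2$, because $p_k\geq V_k\geq\tau^5$. It follows that
\begin{equation}\label{stat}
|F_k^2/\theta_k^2-1|\leq\tau^3\qquad\text{and}\qquad h_k\mu_1\leq2+4\tau^3 .
\end{equation}
Indeed, if the first inequality failed, then by (\ref{growth}) the ratios $R_{i+1}/R_i$ on the window would all exceed $1+\tau^3/2$ or all be less than $1-\tau^3/2$. This would give the second alternative of (\ref{claim}). If the first inequality held and the second failed, then all times in the window would be unstable.

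\emph{Step 3: stationarity determines the step size.} Write $q=q_k$ and $M=\kappa h_kV_k$. By (\ref{ident}), (\ref{stat}) and $\omega p_k^2=(\theta_k-q)(1-\theta_k)$,
\[
M=1-(h_k-1)q+O(\tau^3),\qquad M\geq\frac1{2\nu}.
\]
Substituting $q=(\nu-h_k)/(h_k(\nu-1))$, we find
\begin{equation}\label{qW}
q=MW(h_k)+O(\tau^3).
\end{equation}
Also, (\ref{regular}), (\ref{stat}) and $\|\pi_{k+1}-\pi_k\|_1=O(\tau^{10})$ give
\begin{equation}\label{fixed}
\sum_j\big|y_j(2-h_ky_j)\pi_{k,j}-h_kV_ka_j\big|=O(\tau^3).
\end{equation}

Suppose that $|h_k-h|>\tau$, and let $\tilde h=\min\{h_k,h\}$. By (\ref{stat}) and $h\mu_1<2$, we have $2-\tilde h\mu_1\geq\tau/\nu$. We may therefore divide the terms of (\ref{fixed}) by $2-\tilde hy_j$ and sum over the nonempty sets $\I_j$. The result is
\[
\sum_jy_j\pi_{k,j}\,\frac{2-h_ky_j}{2-\tilde hy_j}=MU(\tilde h)+O(\tau^2).
\]
If $h_k<h$, the left side is $q+O(1/J)$, and $U(\tilde h)\leq U(h)=W(h)$. Then (\ref{qW}) gives $W(h_k)\leq W(h)+O(\tau^2)$. If $h_k>h$, the left side is at most $q$, and (\ref{qW}) gives $W(h)\leq W(h_k)+O(\tau^2)$. Both conclusions contradict $W'\leq-\nu^{-2}$. This proves (\ref{claim}).
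\end{proof}

The following theorem is our main result.

\begin{theorem}\label{main}
Assume (\ref{ass}), and let $h$ be given by (\ref{gain}), with $h=1$ if $\nu=1$. There is a constant $C$, depending only on $\delta$, with the following property. Let $\tau=(\eta^{-1}+T^{-1}\log^2\eta)^{1/1000}$, and suppose $C\nu^C\tau\leq1$. Then, for every $x_0$ and every nonempty set $\I$ of eigendirections, with $\mu_\I=\max_{i\in\I}\mu_i$, the errors of the BSKM2 method satisfy
\begin{equation}\label{main1}
\E\big\|P_\I\big(e_T-(I-hB)^{\,T}e_0\big)\big\|\leq C\nu^C\bigg(\tau\sqrt{T\mu_\I}+\Big(\frac1\eta\sum_{i\in\I}\mu_i\Big)^{1/2}\bigg)\|e_0\|,
\end{equation}
where the exponent $T$ denotes a power. Moreover,
\begin{equation}\label{main2}
\E\|e_T\|^2\leq\Big(\exp(-Th\mu_n)+C\nu^C\tau\big(1+\sqrt{T\mu_n}\big)\Big)\|e_0\|^2 .
\end{equation}
\end{theorem}

\begin{proof}
Write
\[
e_{k+1}=(I-hB)e_k+(h-h_k)Be_k+n_k .
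\]
Let $\E_k$ denote expectation given the first $k$ iterations. By (\ref{linear}),
\[
\|P_\I\E_kn_k\|=O(\sqrt{\mu_\I/\eta})\|e_k\|_B,\qquad\E_k\|P_\I n_k\|^2=O\Big(\frac1\eta\sum_{i\in\I}\mu_i\Big)\|e_k\|_B^2 .
\]
Also, $\|P_\I Be_k\|\leq\sqrt{\mu_\I}\|e_k\|_B$ and $\|I-hB\|\leq1$. Now unroll the recursion. By Lemma \ref{settle} and (\ref{energy}), the terms $(h-h_k)Be_k$ and $\E_kn_k$ contribute $O(\tau\sqrt{T\mu_\I})\|e_0\|$. The terms $n_k-\E_kn_k$ are martingale differences, and (\ref{energy}) bounds the sum of their variances. This proves (\ref{main1}).

Next, $\mu_n\|e_k\|^2\leq\sqrt{\mu_n}\|e_k\|_B\|e_0\|$. So (\ref{linear}), (\ref{energy}) and Lemma \ref{settle} give
\begin{equation}\label{recur}
\E\|e_{k+1}\|^2=(1-h\mu_n)\E\|e_k\|^2-\E\big[h_k(\|e_k\|_B^2-\mu_n\|e_k\|^2)\big]+\epsilon_k,
\end{equation}
where $\sum_{k<T}|\epsilon_k|=O(\tau\sqrt{T\mu_n}+\eta^{-1/2})\|e_0\|^2$. The expression in square brackets is nonnegative, and (\ref{main2}) follows.
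\end{proof}

\begin{remark}
Take $\I=\{i\}$ with $\mu_i$ small, and $T$ of order $1/(h\mu_i)$. Then (\ref{main1}) says that the $i$-th component of the error is multiplied by $(1-h\mu_i)^T$, up to a negligible term. For random blocks the factor is $(1-\mu_i)^T$. This is the sense in which the gain is exactly $h$. The exponent $1/1000$ has not been optimized, so the theorem should be read as an asymptotic one.
\end{remark}

\begin{remark}
The gain always satisfies
\[
\frac12\min\Big\{\nu,\frac2{\mu_1}\Big\}\leq h\leq\min\Big\{\nu,\frac2{\mu_1}\Big\},\qquad\frac2{\mu_1}\leq2+\frac{2\tr\Sigma}{\eta\lambda_1}.
\]
For the lower bound, note that $U(t)\leq\mu_1\leq1/t\leq W(t)$ whenever $1\leq t\leq\min\{\nu/2,1/\mu_1\}$. The last inequality follows from $\lambda\leq\tr\Sigma/\eta$. So the gain is at most $4$, for all sample sizes, once the block size reaches the effective rank $\tr\Sigma/\lambda_1$.
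\end{remark}

\begin{remark}\label{finite}
Let $A$ have $m$ independent $N(0,\Sigma)$ rows, and let $b=Ax_\star$. In $T$ iterations, Algorithm \ref{alg} draws some row twice with probability at most $(T\sum_j\beta_j)^2/m$. Otherwise its rows are independent, and in any case $\|e_T\|\leq\|e_0\|$. So Theorem \ref{main} holds for this matrix if $2(T\sum_j\beta_j)^2/m$ is added to the coefficients of $\|e_0\|$ and $\|e_0\|^2$.
\end{remark}

\begin{remark}
The selection rule enters only in the first paragraph of the proof of Theorem \ref{step}. Hence Theorem \ref{main} also holds for the rule that keeps the $\eta$ most violated equations of one large sample. For that rule, $\eta\nu$ is the expected sum of the $\eta$ largest squares in a standard normal sample of the same size.
\end{remark}

\section{Iteration counts and examples}\label{sec5}
In this section, we compare greedy and random blocks in terms of the number of iterations. Let $\beta_j=\beta$, and fix a tolerance $\epsilon\in(0,1)$. Denote by $K_\beta$ the least $k$ such that $\E\|e_k\|^2\leq\epsilon\|e_0\|^2$ for all $x_0$. We consider sequences of problems with
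\[
\eta\to\infty,\qquad n\geq\eta^{1+c},\qquad\log\beta\leq\eta^{o(1)},
\]
where $c>0$ is fixed. This allows fixed $\beta$, as well as the choice $\beta=\eta$ used in the experiments of \cite{ZL}.

\begin{corollary}\label{cor}
If (\ref{ass}) holds with a fixed $\delta$, then
\begin{equation}\label{count}
\Big(\frac12-o(1)\Big)\frac{\log(1/\epsilon)}{h\mu_n}\leq K_\beta\leq(1+o(1))\frac{\log(1/\epsilon)}{h\mu_n}.
\end{equation}
Moreover, the following hold for $\beta\geq2$.
\begin{enumerate}
\item[(a)] If $\Sigma=I$, then $K_1/K_\beta=(1+o(1))\nu$.
\item[(b)] If $\lambda_{r+1}=\cdots=\lambda_n=1$ and $\lambda_r\geq n\eta^{c-1}$, where $1\leq r=o(\eta)$, then
\[
K_1/K_\beta=\min\{\nu,2\}+o(1).
\]
\item[(c)] If $\lambda_i=i^{-\alpha}$ with a fixed $\alpha>1$, then $K_1/K_\beta=h_\alpha+o(1)$, where $h_\alpha\in(1,\min\{\nu,2\})$ solves
\[
\frac{(1-h_\alpha/2)^{1/\alpha-1}-1}{h_\alpha}=\frac{\nu-h_\alpha}{\nu-1+(h_\alpha-1)^2}.
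\]
\end{enumerate}
The upper bound in (\ref{count}) is attained in (a) and (b), and the lower bound is attained in (c).
\end{corollary}

\begin{proof}
We have $\mu_n\leq\eta/n\leq\eta^{-c}$. Take $\|e_0\|=1$ and $T=\lceil t/(h\mu_n)\rceil$, with $t>0$ fixed. Then $\tau$ is at most a fixed negative power of $\eta$, whereas $C\nu^C=\eta^{o(1)}$. By (\ref{main2}), $\E\|e_T\|^2\leq{\rm e}^{-t}+o(1)$. If $e_0$ is the last eigenvector, then (\ref{main1}) with $\I=\{n\}$ gives $\E\|e_T\|^2\geq{\rm e}^{-2t}-o(1)$. Since $\|e_k\|$ is nonincreasing, (\ref{count}) follows.

In case (a), $s=\mu_1=\eta/n$, so (\ref{gain}) gives $h=\nu-o(1)$. The expression in square brackets in (\ref{recur}) vanishes. Hence $\E\|e_T\|^2={\rm e}^{-t}+o(1)$.

In case (b), $\lambda\leq(n-r)/(\eta-r)$, so $\lambda/\lambda_r=O(\eta^{-c})$. Also $s\leq r/\eta+\mu_n\to0$. Thus $\mu_1\to1$ and $U\to0$ locally uniformly on $[1,2)$. It follows that $h=\min\{\nu,2\}+o(1)$. Let $H=\{1,\ldots,r\}$. Using (\ref{quad}) on $\mathcal G$ and the first part of (\ref{linear}) outside it, we get
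\[
\E_k\|P_He_{k+1}\|^2=O(\lambda/\lambda_r+\eta^{-1})\|e_k\|_B^2 .
\]
The expression in square brackets in (\ref{recur}) is at most $\nu\|P_He_k\|^2$. If $P_He_0=0$, its expectations have sum $o(1)$ by (\ref{energy}). So again $\E\|e_T\|^2={\rm e}^{-t}+o(1)$.

In case (c), $\mu_i=1/(1+\lambda i^\alpha)$, and $\lambda$ is of order $\eta^{-\alpha}$. Note that
\[
\frac{\mu_i^2}{2-x\mu_i}=\frac1x\Big(\frac1{\lambda i^\alpha+1-x/2}-\frac1{\lambda i^\alpha+1}\Big),\qquad\int_0^\infty\frac{dy}{y^\alpha+a}=a^{1/\alpha-1}\int_0^\infty\frac{dy}{y^\alpha+1}.
\]
By Riemann sums, $s\to1-1/\alpha$ and $U(x)\to((1-x/2)^{1/\alpha-1}-1)/x$ locally uniformly on $[1,2)$. The limit increases strictly to infinity, so $h=h_\alpha+o(1)$.

Let $\I=\{i:\mu_i\leq\eta^{c'}\mu_n\}$, with $c'>0$ small and fixed. Then $\eta^{-1}\sum_{i\in\I}\mu_i=O((\eta^{c'}\mu_n)^{1-1/\alpha})$, so the right side of (\ref{main1}) is $o(1)$. The vector on its left side has norm at most $2$, and so it tends to zero in mean square as well. By (\ref{energy}),
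\[
\sum_k\E\|(I-P_\I)e_k\|^2\leq2\eta^{-c'}/\mu_n=o(T).
\]
So there is a $k\leq T$ with $k=(1-o(1))T$ and $\E\|(I-P_\I)e_k\|^2=o(1)$. Applying (\ref{main1}) at this time gives $\E\|e_T\|^2\leq\E\|e_k\|^2\leq{\rm e}^{-2t}+o(1)$.

In each case the same argument applies to $\beta=1$, with $h=1$. This gives the stated ratios.
\end{proof}

Table \ref{tab} lists some of these limits. Its second row is the case of columns with a fixed common correlation $\varrho\in(0,1)$, which falls under (b) with $r=1$ after scaling. For its last row, as $\beta\to\infty$, the equation in (c) becomes $(1+h_\alpha)(1-h_\alpha/2)^{1-1/\alpha}=1$. For $\alpha=2$ the solution is $\sqrt3$.

\begin{table}[ht]\centering
\caption{Limiting values of $K_1/K_\beta$, computed from Corollary \ref{cor}.}\label{tab}
\begin{tabular}{lccc}
\toprule
Covariance & $\beta=2$ & $\beta=3$ & $\beta\to\infty$\\
\midrule
$\Sigma=I$ & $1.64$ & $2.10$ & $\sim2\log\beta$\\
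$\Sigma=(1-\varrho)I+\varrho\mathbf1\mathbf1^T$ & $1.64$ & $2$ & $2$\\
$\lambda_i=i^{-2}$ & $1.27$ & $1.38$ & $\sqrt3$\\
\bottomrule
\end{tabular}
\end{table}

Therefore, matrices with independent Gaussian entries, which are the usual test problems, show the largest gain that (\ref{gain}) allows. One dominant direction in the rows is enough to cap the gain at two, and three sampled rows per selected row already attain this cap.

\end{document}
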